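\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\D}{\mathcal{D}}

\title{On the eigenvectors of ParaDiag for parabolic optimal control:\\
a short proof of the self-adjoint eigenvalue formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ParaDiag preconditions a discretized optimality system by making it periodic or
antiperiodic in time. For tracking problems with a self-adjoint spatial operator
and implicit-Euler time stepping, Bouillon, Samaey, and Meerbergen found the
preconditioned eigenvalues in closed form. We give a short proof of their
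theorem, for its whole parameter range, by writing down the eigenvectors. The
only ingredient is a symmetric $2\times2$ matrix of determinant one. No Fourier
analysis or circulant inversion formula is used, and one calculation covers both
preconditioners. For the antiperiodic preconditioner and a positive semidefinite
operator, the same calculation confines the spectrum to a half-disk. This
recovers their \textsc{gmres} bound, which holds with any convergence factor
above $1/2$, up to the condition number of the eigenvector matrix. We also give
a brief derivation of their self-adjoint eigenvalue formula for terminal-cost
objectives.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the space-discretized control problem
\begin{equation}\label{eq:problem}
  \min_{y,u}\; J(y)+\frac\gamma2\int_0^T\|u(t)\|_2^2\,\mathrm dt
  \quad\text{subject to}\quad y'=-Ky+u,\quad y(0)=y_{\mathrm{init}},
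\end{equation}
with a weight $\gamma>0$ and a square matrix $K$. We assume $K=K^*$ throughout.
The cost of the state takes one of two forms,
\begin{equation}
  J(y)=\begin{cases}
    \frac12\int_0^T\|y(t)-y_{\mathrm d}(t)\|_2^2\,\mathrm dt&\text{(tracking)},\\[2pt]
    \frac12\|y(T)-y_{\mathrm{target}}\|_2^2&\text{(terminal cost)}.
  \end{cases}
\end{equation}
In terms of the adjoint $\lambda=-\gamma u$, the optimality conditions are
\begin{equation}\label{eq:bvp}
  y'=-Ky-\lambda/\gamma,\qquad
  \begin{cases}
    \lambda'=K\lambda+y_{\mathrm d}-y,\quad\lambda(T)=0&\text{(tracking)},\\
    \lambda'=K\lambda,\quad\lambda(T)=y(T)-y_{\mathrm{target}}&\text{(terminal cost)},
  \end{cases}
\end{equation}
together with the initial condition on $y$.

ParaDiag methods \cite{MPW} solve for all time steps at once, with a
preconditioner that the Fourier transform decouples in time. Wu and Zhou
\cite{WZ} applied a circulant preconditioner to the tracking form of
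\eqref{eq:bvp}. Bouillon, Samaey, and Meerbergen \cite{BSM} introduced an
alpha-circulant version and determined its preconditioned spectrum for implicit
Euler and $\alpha=\pm1$. That formula, \cite[Theorem~2.1]{BSM}, underlies their
convergence and scaling results for tracking. Related preconditioners were later
studied by Fung and Hon \cite{FH}, whose analysis gives clustering results
rather than exact eigenvalues.

The proof in \cite[Appendix~A]{BSM}, which is the only one we know, inverts the
preconditioner. A block inversion formula first reduces the problem to the
corner entries of the inverse of a symmetric alpha-circulant matrix. For
$\alpha=1$, these are taken from a theorem of Searle \cite{Searle}. For
$\alpha=-1$, they are written as Fourier sums and recovered from two circulant
problems, one of twice the size. Our proof replaces these steps by a direct
check of two eigenvectors. It rests on the observation that the claimed
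eigenvalues are $-F_{22}\pm\iu F_{12}$ for a symmetric $2\times2$ matrix $F$ of
trace one.

Section~\ref{sec:track} states the tracking theorem and deduces the half-disk
inclusion and the \textsc{gmres} bound, both for $\alpha=-1$ and positive
semidefinite $K$. Section~\ref{sec:tc} treats terminal cost, and
section~\ref{sec:concl} concludes. The proof of the tracking theorem is
Appendix~\ref{app:track}; it relies on no outside result.
Appendices~\ref{app:tc} and~\ref{app:aux} contain the remaining proofs.

We close by noting the nearest related work. Transfer matrices are a standard
tool for banded matrices with corner entries; see, for instance, Molinari
\cite{Molinari}. Very recently, Garai \cite[section~3]{Garai} reduced a
\emph{continuous-time} ParaDiag iteration for \eqref{eq:bvp} to $2\times2$
matrices. That paper computes the propagator of each spatial mode, eliminates
one endpoint value to obtain a scaled rotation, and maps the eigenvalues of this
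rotation to those of the iteration. It does not treat the discrete matrices. We
share with it the reduction to boundary values, but we need neither the entries
of the propagator over $[0,T]$ nor the elimination, and we arrive directly at
the expression in \cite{BSM}.

\section{The spectrum for tracking objectives}\label{sec:track}

Section~\ref{sec:setting} recalls the matrices of \cite{WZ,BSM} and their
reduction to a single spatial mode. Section~\ref{sec:eigs} gives the
eigenvalues, and section~\ref{sec:interp} draws the consequences for
convergence.

\subsection{Existing preconditioners}\label{sec:setting}

Take $L\ge2$ implicit-Euler steps of length $\tau$, with $I+\tau K$ invertible,
and set $n=L-1$. Let $e_1,\dots,e_n$ be the unit vectors, and let $N$ be the
$n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere. After
the adjoint is divided by $\sqrt\gamma$, the all-at-once matrix is
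\begin{equation}\label{eq:aao}
  \widehat A=\bmat{B&\frac{\tau}{\sqrt\gamma}I\\-\frac{\tau}{\sqrt\gamma}I&B^\top}\otimes I
  +\tau I\otimes K,\qquad B=I-N.
\end{equation}
For $\alpha=\pm1$, the preconditioner $P(\alpha)$ is the same matrix with
$B-\alpha e_1e_n^\top$ in place of $B$.

Diagonalizing $K$ splits both matrices into one block for each eigenvalue
$\sigma$ of $K$. We divide that block by $1+\tau\sigma$ and write
\begin{equation}\label{eq:phipsi}
  \varphi=\frac1{1+\tau\sigma},\qquad\psi=\frac{\tau}{\sqrt\gamma}\,\varphi .
\end{equation}
The blocks of $\widehat A$ and $P(\alpha)$ become $A$ and $P=A-R$, where
\begin{equation}\label{eq:AR}
  A=\bmat{I-\varphi N&\psi I\\-\psi I&I-\varphi N^\top},\qquad
  R=\alpha\varphi\bmat{e_1e_n^\top&0\\0&e_ne_1^\top}.
\end{equation}
Hence $P(\alpha)^{-1}\widehat A$ is similar to the direct sum, over all
$\sigma$, of the matrices $P^{-1}A=I+P^{-1}R$.

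\subsection{Explicit eigenvalues}\label{sec:eigs}

The following is \cite[Theorem~2.1]{BSM}, where it is stated for $n>3$. The
assertions that the two eigenvalues are non-real and that $M$ is diagonalizable
are by-products of our proof.

\begin{theorem}\label{thm:track}
Let $n\ge1$, $\alpha=\pm1$, and $\varphi,\psi\in\mathbb R\setminus\{0\}$. Define
$A$ and $R$ by \eqref{eq:AR}. Then $P=A-R$ is invertible, and $M=P^{-1}R$ is
diagonalizable. Its spectrum consists of $0$, with multiplicity $2n-2$, and the
non-real conjugate pair
\begin{equation}\label{eq:omega}
  \omega_\pm=\frac1{z_2-z_1}\left(\frac{z_1-\varphi\pm\psi\iu}{1-\alpha z_1^n}
  -\frac{z_2-\varphi\pm\psi\iu}{1-\alpha z_2^n}\right),
\end{equation}
where
\begin{equation}\label{eq:z}
  z_{1,2}=\frac{1+\varphi^2+\psi^2\pm\sqrt{(1+\varphi^2+\psi^2)^2-4\varphi^2}}{2\varphi}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:track}.
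\end{proof}

Thus $P(\pm1)^{-1}\widehat A$ is diagonalizable, and its eigenvalues other than
$1$ are the numbers $\theta=1+\omega_\pm$, with $\varphi$ and $\psi$ taken from
\eqref{eq:phipsi}. To locate them, let
\[
  \D=\bigl\{\theta\in\mathbb C:\ |\theta-\tfrac12|\le\tfrac12,\ \Re\theta\ge\tfrac12\bigr\}.
\]
For positive definite $K$, the case $\alpha=-1$ below is
\cite[Corollary~2.3]{BSM}. It is proved there by differentiating the real and
imaginary parts of \eqref{eq:omega} with respect to $n$ and bounding their
extreme values. Here it is read off from the matrix $F$ of
Appendix~\ref{app:track}.

\begin{corollary}\label{cor:disk}
Let $K=K^*$ be positive semidefinite. Then the spectrum of
$P(-1)^{-1}\widehat A$ lies in $\D$. By contrast, each eigenvalue $\theta\ne1$
of $P(1)^{-1}\widehat A$ satisfies $|\theta-\frac12|>\frac12$.
\end{corollary}

\begin{proof}
We have $1\in\D$, so consider $\theta=1+\omega_\pm$. Since $0<\varphi\le1$ and
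$z_1z_2=1$, we have $0<z_2<1<z_1$. By \eqref{eq:Fab}, the matrix $F-\frac12I$ is
symmetric and traceless, with eigenvalues $\pm|\theta-\frac12|$. Therefore
\[
  |\theta-\tfrac12|=|f_2-\tfrac12|,\qquad f_2=1/(1-\alpha z_2^n).
\]
If $\alpha=1$, then $f_2>1$. If $\alpha=-1$, then $\frac12<f_2<1$, so that
$|\theta-\frac12|<\frac12$ and $f_1=1-f_2<f_2$. In that case \eqref{eq:Fab} and
\eqref{eq:F} also give
\[
  2\Re\theta-1=F_{11}-F_{22}
  =\frac{f_2-f_1}{z_1-z_2}\cdot\frac{1+\psi^2-\varphi^2}{\varphi}>0.\qedhere
\]
\end{proof}

\subsection{From eigenvalues to convergence}\label{sec:interp}

As in \cite[Theorem~2.4]{BSM}, the half-disk yields a bound for \textsc{gmres}
\cite{SS}. This last step is classical approximation theory, and we include it
only for completeness.

\begin{theorem}\label{thm:gmres}
Let $K=K^*$ be positive semidefinite, and let $V$ be an invertible matrix of
eigenvectors of $P(-1)^{-1}\widehat A$. For each $0<\rho<2$ there is a constant
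$\kappa_\rho$, depending only on $\rho$, such that the residuals of unrestarted
\textsc{gmres} applied to $P(-1)^{-1}\widehat A$ satisfy
\[
  \|r^k\|_2\le\kappa(V)\,\kappa_\rho\,\rho^{-k}\,\|r^0\|_2,
  \qquad\kappa(V)=\|V\|_2\|V^{-1}\|_2 .
\]
\end{theorem}

\begin{proof}
Let $p$ be any polynomial of degree at most $k$ with $p(0)=1$. The minimizing
property of \textsc{gmres} and Corollary~\ref{cor:disk} give
\[
  \|r^k\|_2\le\bigl\|p\bigl(P(-1)^{-1}\widehat A\bigr)r^0\bigr\|_2
  \le\kappa(V)\max_{\D}|p|\;\|r^0\|_2 .
\]
Choose $p$ as in Lemma~\ref{lem:faber}.
\end{proof}

\section{The spectrum for terminal-cost objectives}\label{sec:tc}

For terminal cost, the blocks have size $L$, and the parameters of a spatial
mode are $\varphi=1/(1+\tau\sigma)$ and $\psi=\tau\varphi/\gamma$. With $N$ now
of size $L$, let $C=I-\varphi N-\alpha\varphi e_1e_L^\top$. The preconditioned
matrix of \cite[section~3]{BSM} for one mode is $I+P^{-1}R$, where
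\begin{equation}\label{eq:tc}
  P=\bmat{C&\psi I\\0&C^\top},\qquad
  R=\bmat{\alpha\varphi e_1e_L^\top&0\\-e_Le_L^\top&\alpha\varphi e_Le_1^\top}.
\end{equation}
The next result is \cite[Theorem~3.1]{BSM}. Since $\det C=1-\alpha\varphi^L$,
the hypothesis $\delta\ne0$ says exactly that $P$ is invertible, which is
implicit there.

\begin{theorem}\label{thm:tc}
Let $L\ge1$ and $\alpha,\varphi,\psi\in\mathbb R$, with $\varphi\ne\pm1$ and
$\delta=1-\alpha\varphi^L\ne0$. Put $s=(1-\varphi^{2L})/(1-\varphi^2)$. For $P$
and $R$ in \eqref{eq:tc}, the spectrum of $P^{-1}R$ consists of $2L-2$ zeros and
the two eigenvalues of
\begin{equation}\label{eq:Mred}
  M_{\mathrm{red}}=\bmat{
    \alpha\varphi^L/\delta+\psi s/\delta^2&-\alpha\varphi\psi s/\delta^2\\
    -\varphi^{L-1}/\delta&\alpha\varphi^L/\delta}.
\end{equation}
As $\alpha\to0$, these two eigenvalues tend to $\psi s$ and $0$.
\end{theorem}

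\begin{proof}
See Appendix~\ref{app:tc}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For self-adjoint tracking problems with implicit Euler and $\alpha=\pm1$, the
two nontrivial eigenvectors of each spatial mode are trajectories of a
$2\times2$ recurrence. Checking their boundary values proves the eigenvalue
formula of \cite{BSM}. For $\alpha=-1$ and positive semidefinite $K$, the
half-disk inclusion then follows from the eigenvalues and the diagonal of one
symmetric matrix.

The argument uses $\alpha^2=1$ to obtain a matrix of trace one, and it uses
$K=K^*$ to separate the spatial modes. It therefore does not explain the good
non-self-adjoint convergence observed in \cite{BSM}. Nor have we estimated the
factor $\kappa(V)$ in Theorem~\ref{thm:gmres}.

\appendix

\section{Proof of Theorem~\ref*{thm:track}}\label{app:track}

The matrix $P$ is invertible, because
$\bigl[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\bigr]P$ is $\psi I$ plus a
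real skew-symmetric matrix. Hence $\ker M=\ker R$ has dimension $2n-2$. It
remains to show that $\omega_\pm$ are non-real and to find an eigenvector for
each.

\paragraph{Recognizing the formula.}
The real symmetric matrix
\[
  S=\bmat{\varphi&-\psi\\-\psi&(1+\psi^2)/\varphi}
\]
has determinant $1$ and trace $(1+\varphi^2+\psi^2)/\varphi$, so its eigenvalues
are the numbers $z_1,z_2$ in \eqref{eq:z}. They are real with product $1$, and
distinct because $\psi\ne0$. Thus neither has modulus $1$, and
$F=(I-\alpha S^n)^{-1}$ exists. Its eigenvalues $f_j=1/(1-\alpha z_j^n)$ are
distinct. They sum to $1$, because $\alpha z_1^n$ and $\alpha z_2^n$ are
reciprocals. Comparing both sides on the eigenvectors of $S$ shows that
\begin{equation}\label{eq:F}
  F=\frac{f_1(S-z_2I)-f_2(S-z_1I)}{z_1-z_2}.
\end{equation}
As $S_{22}=z_1+z_2-\varphi$ and $S_{12}=-\psi$, formula \eqref{eq:omega} says
precisely that $\omega_\pm=-F_{22}\pm\iu F_{12}$. Since $F$ is symmetric with
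trace $1$, we may write
\begin{equation}\label{eq:Fab}
  F=\bmat{1+a&b\\b&-a},\qquad\omega_\pm=a\pm\iu b,
\end{equation}
where $a$ is real and $b=\psi(f_2-f_1)/(z_1-z_2)\ne0$.

\paragraph{Checking the eigenvectors.}
Fix a sign, write $\omega=\omega_\pm$, and define
\[
  \bmat{y_l\\\lambda_{l+1}}=S^lF\bmat{1\\\pm\iu}\quad(0\le l\le n),
  \qquad x=(y_1,\dots,y_n,\lambda_1,\dots,\lambda_n)^\top .
\]
By \eqref{eq:Fab} and the identity $\alpha S^nF=F-I$, the end values are
\begin{equation}\label{eq:ends}
  \bmat{y_0\\\lambda_1}=\bmat{1+\omega\\\mp\iu\omega},\qquad
  \alpha\bmat{y_n\\\lambda_{n+1}}=\bmat{\omega\\\mp\iu(1+\omega)}.
\end{equation}
One multiplication by $S$ amounts to
\[
  y_l+\psi\lambda_l=\varphi y_{l-1},\qquad
  \lambda_l-\psi y_l=\varphi\lambda_{l+1}\qquad(1\le l\le n).
\]
These equations make every entry of $Ax$ vanish except the first and the last.
With $g=\varphi\bigl[\begin{smallmatrix}e_1\\\mp\iu\alpha e_n\end{smallmatrix}\bigr]$,
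we obtain from \eqref{eq:ends} that
\[
  Ax=\varphi\bmat{y_0e_1\\\lambda_{n+1}e_n}=(1+\omega)g,\qquad
  Rx=\alpha\varphi\bmat{y_ne_1\\\lambda_1e_n}=\omega g .
\]
Subtracting gives $Px=g\ne0$. Hence $x\ne0$ and $Mx=\omega P^{-1}g=\omega x$.
\qed

\section{Proof of Theorem~\ref*{thm:tc}}\label{app:tc}

The vector $h$ with entries $h_l=\varphi^{L-l}/\delta$ satisfies $C^\top h=e_L$,
by inspection, and $\|h\|_2^2=s/\delta^2$. So if
$P\bigl[\begin{smallmatrix}y\\\lambda\end{smallmatrix}\bigr]
=\bigl[\begin{smallmatrix}\xi e_1\\\eta e_L\end{smallmatrix}\bigr]$, then
$\lambda=\eta h$, and
\begin{equation}\label{eq:tcends}
  y_L=h^\top Cy=\xi h_1-\psi\eta\|h\|_2^2,\qquad\lambda_1=\eta h_1 .
\end{equation}
Now factor $R=UGW$, with
\[
  U=\bmat{e_1&0\\0&e_L},\qquad
  G=\bmat{\alpha\varphi&0\\-1&\alpha\varphi},\qquad
  W=\bmat{e_L^\top&0\\0&e_1^\top}.
\]
Apart from $2L-2$ zeros, $(P^{-1}UG)W$ has the same eigenvalues as
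$W(P^{-1}UG)$. By \eqref{eq:tcends}, the latter matrix is
\[
  \bmat{h_1&-\psi\|h\|_2^2\\0&h_1}\bmat{\alpha\varphi&0\\-1&\alpha\varphi}
  =M_{\mathrm{red}} .
\]
As $\alpha\to0$, it tends to a triangular matrix with diagonal $(\psi s,0)$.
\qed

\section{Proof of an auxiliary lemma}\label{app:aux}

The conformal map below is a condensed form of the one in
\cite[Lemma~C.3]{BSM}. The polynomials are the classical Faber polynomials; see
\cite{CS} for circular sectors and \cite{Beckermann} for their use in
\textsc{gmres} bounds.

\begin{lemma}[Small polynomials on the half-disk]\label{lem:faber}
For each $0<\rho<2$ there is a constant $\kappa_\rho$ with the following
property. For every $k\ge0$, some polynomial $p$ of degree at most $k$ has
$p(0)=1$ and $|p|\le\kappa_\rho\rho^{-k}$ on $\D$.
\end{lemma}

\begin{proof}
For $\rho\le1$, take $p=1$ and $\kappa_\rho=1$. Now let $1<\rho<2$. The M\"obius
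map $\mu(\theta)=\iu(2\theta-1-\iu)/(2\theta-1+\iu)$ sends the arc of
$\partial\D$ to the positive real axis, the diameter to the negative imaginary
axis, $\infty$ to $\iu$, and $0$ to $-1$. It thus maps the exterior of $\D$ in
the Riemann sphere onto the sector $0<\arg\mu<3\pi/2$, which $\mu^{2/3}$ opens
into the upper half-plane. Therefore
\[
  w=\frac{\mu^{2/3}-\E^{-\iu\pi/3}}{\mu^{2/3}-\E^{\iu\pi/3}}
\]
maps the exterior of $\D$ conformally onto $|w|>1$, with $w(\infty)=\infty$ and
$|w(0)|=2$.

Put $r=2/\rho\in(1,2)$. The curve $\Gamma=\{|w|=r\}$ has $\D$ inside it and $0$
outside it. Let $q_k$ be the polynomial part of the Laurent series of $w^k$ at
infinity, which has degree $k$. By Cauchy's formula,
\[
  \frac1{2\pi\iu}\oint_\Gamma\frac{w(\zeta)^k}{\zeta-\theta}\,\mathrm d\zeta
  =\begin{cases}q_k(\theta),&\theta\in\D,\\q_k(0)-w(0)^k,&\theta=0.\end{cases}
\]
In both cases the left side has modulus at most $cr^k$, where $c$ is the length
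of $\Gamma$ divided by $2\pi\operatorname{dist}(\Gamma,\D\cup\{0\})$. If
$cr^k\le2^{k-1}$, then $|q_k(0)|\ge2^{k-1}$, and $p=q_k/q_k(0)$ satisfies
$|p|\le2c\rho^{-k}$ on $\D$. Otherwise $2c\rho^{-k}>1$, and $p=1$ satisfies the
same bound. Take $\kappa_\rho=2c$.
\end{proof}

\end{document}
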